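\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A Sharp Speed Limit for Partner Selection\\ in Sample Greedy Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sample greedy gossip (SGG), a randomly woken node polls each neighbour with probability $p$ and averages with the most discrepant one. This paper asks how much any such choice of partner can gain. On every network of $N$ nodes, no selection rule contracts the expected $\ell_1$ error faster than by $1-2/N$ per iteration. The constant $2$ is sharp. Suppose that the initial values are i.i.d.\ with a symmetric law of finite variance, and that the network is nearly regular with growing degree, as random geometric networks are. Then no rule is more than four times faster than randomised gossip, while SGG with a fixed mean sample size $k\ge2$ gains a factor between $4-O(1/k)$ and $4-4/(k+1)^2$. On strong regular expanders, if the law also has a bounded density and all exponential moments, the gain is exactly four whenever the mean sample size diverges. This includes fully greedy gossip. All gains compare the iterations needed for relative Euclidean error $\epsilon$, as $N\to\infty$ and then $\epsilon\to0$.
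\end{abstract}

\begin{IEEEkeywords}
Distributed averaging, Gossip process, Sample greedy, Lower bound, Mean-field limit
\end{IEEEkeywords}

\section{Introduction}

Networks of sensors or robots often need the average of their measurements without a fusion centre. Gossip computes it by repeatedly replacing two neighbouring values with their mean. When nodes wake at random, the main design freedom is the choice of partner, and a better-informed choice costs more communication.

Randomised gossip, analysed by Boyd \emph{et al.} \cite{boyd}, chooses the partner without looking at the values. Greedy gossip, due to \"Ustebay \emph{et al.} \cite{gge}, chooses the neighbour whose value differs most. Shin, He and Tsourdos \cite{sgg} joined the two by applying the greedy choice to a random sample that contains each neighbour with probability $p$. They showed that the expected progress of one SGG step grows with $p$, and observed in simulations that $p=0.5$ performs almost as well as $p=1$. Related rules appear in distributed optimisation \cite{verma} and in the sampling Kaczmarz--Motzkin method \cite{loizou,haddock}.

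These analyses bound the error from above, one step at a time. They do not say how much of the gain survives over many steps. The closest limitation, \cite[Theorem 4]{gge}, is that greedy selection improves the worst-case one-step rate by at most the maximum degree. As its authors note, this compares guarantees and not actual running times. The lower bound in \cite{boyd} requires partners chosen independently of the values.

This paper gives a lower bound for all selection rules and shows that SGG approaches it. After $\tau N$ iterations of any rule, the expected relative $\ell_1$ error is at least $e^{-2\tau}-o(1)$. For i.i.d.\ symmetric data on large nearly regular networks of growing degree, the Euclidean error of randomised gossip decays with exponent $1/2$ in $\tau$. With $k$ polled neighbours on average, SGG has exponent $2-O(1/k)$. On strong expanders, for symmetric data with bounded density and light tails, the relative $\ell_1$ error of SGG converges to $e^{-2\tau}$ itself whenever the sample size diverges. In that setting SGG is asymptotically optimal in $\ell_1$ at every fixed $\tau$, and $p=0.5$ and $p=1$ have the same limiting $\ell_1$ curve.

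The $\ell_1$ error of uniformly random averaging was studied by Chatterjee \emph{et al.} \cite{cdsz}. Our fixed-$k$ limit uses the backward interaction graphs of Graham and M\'el\'eard \cite{gm}. The large-sample limit has free boundaries, as do other particle systems in which extreme particles are removed \cite{dr}.

Sec.~\ref{sec:alg} fixes the model and Sec.~\ref{sec:ana} proves the results. Sec.~\ref{sec:ex} applies them to two network families, and Sec.~\ref{sec:con} concludes.

\section{Algorithm Description}
\label{sec:alg}

Let $\mathcal G$ be a connected undirected graph with $N\ge3$ nodes, and let $\mathcal N_s$ be the set of neighbours of $s$. Node $s$ holds $a_s(l)$ after $l$ iterations. With $\bar a$ denoting the constant vector of the initial average, put
\[
x(l)=a(l)-\bar a,\qquad e_q(l)=\frac{\|x(l)\|_q}{\|x(0)\|_q},\qquad q=1,2 ,
\]
where $x(0)\ne0$.

At each iteration a node $s$ wakes, uniformly and independently of the past. Each of its neighbours is \emph{offered} independently with probability $p$. If this produces nobody, one uniform neighbour is offered. SGG selects an offered node $t$ that maximises $|a_s-a_t|$, breaking ties uniformly, and both nodes take the value $(a_s+a_t)/2$. The cases $p=0$ and $p=1$ are randomised and greedy gossip.

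A general \emph{selection rule} may pair $s$ with any node, or skip the update. It may use all current values, the entire history and private randomness, but not future wake-ups. We use the hitting time $T(\epsilon)=\min\{l:e_2(l)\le\epsilon\}$ and, as in \cite{sgg}, the worst-case averaging time
\[
T_{ave}(\epsilon)=\sup_{a(0)}\ \inf\{l:\Pr(e_2(l)\ge\epsilon)\le\epsilon\}.
\]

Averaging the values $u$ and $v$ changes $\sum_i f(x_i)$ by
\[
Qf(u,v)=2f\Big(\frac{u+v}2\Big)-f(u)-f(v),
\]
which is nonpositive for convex $f$. In particular $e_1$ and $e_2$ never increase, and
\begin{equation}\label{eq:Q}
Qf(u,v)=
\begin{cases}
-2\min(|u|,|v|)\,\one\{uv<0\},& f(x)=|x|,\\
-(u-v)^2/2,& f(x)=x^2.
\end{cases}
\end{equation}

Two classes of network sequences will be used. In both, $\Delta=\Delta_N\to\infty$.
\begin{itemize}
\item The networks are \emph{locally regular} if, for every fixed $j$ and $\delta>0$, all but $o(N)$ nodes have only nodes of degree $(1\pm\delta)\Delta$ within $j$ hops.
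\item They are \emph{strong expanders} if they are $\Delta$-regular and all adjacency eigenvalues except the largest are $o(\Delta)$ in absolute value.
\end{itemize}
The data are \emph{symmetric i.i.d.} if the $a_s(0)$ are independent with a fixed law $\mu_0$ that has finite positive variance and is symmetric about its mean. SGG commutes with translations, so we take this mean to be zero. The nodes need not know it.

\section{Convergence Analysis}
\label{sec:ana}

We first prove the lower bound, then analyse SGG with bounded and with diverging sample size, and finally compare the running times.

\subsection{Lower Bound Analysis}

\begin{theorem}\label{th:limit}
For every network, initial vector and selection rule, and all $l\ge0$ and $\delta>0$,
\begin{gather}
\E\,e_1(l)\ge(1-2/N)^l,\label{eq:mean}\\
\Pr\big(e_1(l)\le(1-2/N)^l-\delta\big)\le\frac{2\|x(0)\|_2^2}{\delta^2\|x(0)\|_1^2}.\label{eq:prob}
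\end{gather}
Moreover, $T_{ave}(\epsilon)\ge\frac{N-2}{2}\ln\frac1{3\epsilon}$ for $0<\epsilon<1/3$.
\end{theorem}

\begin{proof}
Let $s$ be the node that wakes in state $x(j)$, and put $\zeta_j=|x_s(j)|-\|x(j)\|_1/N$. Whatever the partner, Eq.~\eqref{eq:Q} gives
\[
\|x(j+1)\|_1\ge\|x(j)\|_1-2|x_s(j)|=(1-2/N)\|x(j)\|_1-2\zeta_j .
\]
Therefore
\[
\|x(l)\|_1\ge(1-2/N)^l\|x(0)\|_1-2\sum_{j<l}(1-2/N)^{l-1-j}\zeta_j .
\]
The $\zeta_j$ are martingale differences with variance at most $\|x(0)\|_2^2/N$. The last term thus has mean zero and variance at most $\frac N{N-1}\|x(0)\|_2^2$. This proves Eq.~\eqref{eq:mean} and, by Chebyshev's inequality, Eq.~\eqref{eq:prob}.

Now let $x(0)$ have $\lfloor N/2\rfloor$ entries equal to $1$, as many equal to $-1$, and a zero if $N$ is odd. The Cauchy--Schwarz inequality gives $e_2\ge e_1/2$. Since $e_1\le1$,
\[
\Pr(e_2(l)\ge\epsilon)\ge\Pr(e_1(l)\ge2\epsilon)\ge(1-2/N)^l-2\epsilon .
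\]
This can be at most $\epsilon$ only if $(1-2/N)^l\le3\epsilon$. The last claim follows from $\ln\frac N{N-2}\le\frac2{N-2}$.
\end{proof}

\begin{remark}
An update removes the full amount $2|x_s|$ when the partner lies on the other side of the average and at least as far from it. A more extreme partner brings no further $\ell_1$ progress. It remains to see how often SGG finds such a partner without knowing the average.
\end{remark}

\subsection{Convergence Rate Analysis}

\subsubsection{Effect of the Mean Sample Size $p\Delta$}

Suppose that $p\Delta\to k<\infty$. The size of the offered set then converges in law to $K=\max(1,P)$, where $P$ is Poisson with mean $k$.

\begin{lemma}\label{le:mf}
Consider SGG with symmetric i.i.d.\ data on locally regular networks, with $p\Delta\to k\in[0,\infty)$. There are symmetric laws $\mu_\tau$, $\tau\ge0$, such that, in integrated form,
\begin{equation}\label{eq:mf}
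\frac{d}{d\tau}\int f\,d\mu_\tau=\E\,Qf(X_0,Y)
\end{equation}
for all measurable $f$ of at most quadratic growth. Here $X_0,X_1,\dots$ are i.i.d.\ with law $\mu_\tau$, independent of $K$, and $Y$ is the point of $X_1,\dots,X_K$ farthest from $X_0$. Put $L(\tau)=\E|X_0|$ and $\sigma(\tau)^2=\E X_0^2$. For every fixed $\tau$, in probability,
\[
e_1(\lfloor\tau N\rfloor)\to L(\tau)/L(0),\qquad e_2(\lfloor\tau N\rfloor)\to\sigma(\tau)/\sigma(0).
\]
\end{lemma}

\begin{proof}
Let each node wake at rate one. The participants of an event are the waking node and its offered set. Take as roots either two uniform nodes, or one uniform node together with a fresh offered set. Mark the roots and go backwards from time $\tau$. Whenever an event has a marked participant, mark all its participants. The root values are determined by the revealed events, their tie-breaking variables and the initial values of the marked nodes.

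Write $\pi_j=\Pr(K=j)$. Where degrees are $(1+o(1))\Delta$, a marked node wakes with an offered set of size $j$ at rate $\pi_j+o(1)$. It belongs to a neighbour's offered set of size $j$ at rate $j\pi_j+o(1)$. These errors sum to $o(1)$ over $j$, because the total rates also converge. Events with two given participants have rate $O(p+\Delta^{-1}+\Delta p^2)=o(1)$.

The branching process with the limiting rates has finite mean growth rate, so it is finite at time $\tau$. By local regularity, the exploration can therefore be coupled, with probability $1-o(1)$, to independent copies of this process, one for each root. Hence the root values converge in total variation to i.i.d.\ variables with some law $\mu_\tau$. Negating the initial values negates the root values, so $\mu_\tau$ is symmetric.

For bounded $f$, the derivative of $\E\,N^{-1}\sum_if(a_i)$ is $\E\,Qf(a_s,a_t)$. The second choice of roots and dominated convergence give Eq.~\eqref{eq:mf}. The first choice shows that $N^{-1}\sum_if(a_i)$ has vanishing variance. The convex sums $\sum_i(a_i^2-b)_+$ never increase, so the squared values are uniformly integrable. Also $\E Y^2\le(k+1)\sigma^2$. Truncation extends both conclusions to $f$ of quadratic growth.

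Finally, the initial average tends to zero, there are $(\tau+o(1))N$ events by time $\tau$, the errors are monotone, and $L$ and $\sigma$ are continuous. This gives the discrete-time statement.
\end{proof}

The next theorem holds uniformly in the scaled time $\tau$.

\begin{theorem}\label{th:k}
In the setting of Lemma~\ref{le:mf}, let $k\ge2$. There is an absolute constant $C_0$ such that, with $\gamma=2-C_0/k$, for all $\tau\ge0$,
\begin{gather}
\tfrac45L(0)\,e^{-(2-2/(k+1)^2)\tau}\le L(\tau)\le\Big(L(0)+\frac{160\,\sigma(0)}{\sqrt k}\Big)e^{-\gamma\tau},\label{eq:Lk}\\
L(\tau)\le\sigma(\tau)\le72\,\sigma(0)\,e^{-\gamma\tau}.\label{eq:sk}
\end{gather}
\end{theorem}

\begin{proof}
Primes denote derivatives in $\tau$, which exist almost everywhere. For $y\ge0$ let $F(y)=\mu_\tau((y,\infty))\le1/2$. Since $k\ge2$,
\begin{equation}\label{eq:F}
F\le1-e^{-kF}\le kF .
\end{equation}
Eq.~\eqref{eq:mf} gives $|F'|\le(k+2)F$, which justifies the differentiations under integrals below. All integrals in $y$ without limits are over $(0,\infty)$. Define
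\[
M=\max(0,X_1,\dots,X_P),\qquad m=\max(0,-X_1,\dots,-X_P).
\]
By Poisson splitting and symmetry, $M$ and $m$ are independent, each with distribution function $e^{-kF}$. Put
\[
R^2=\E M^2=\int2y(1-e^{-kF})\,dy,\qquad D=\E|M-m|=2\int e^{-kF}(1-e^{-kF})\,dy .
\]
We show that the shortfall from Theorem~\ref{th:limit} is $O(D)$, whereas $R$ decreases at a rate of order $kD$.

\emph{Step 1: the shortfall.} By Eq.~\eqref{eq:Q},
\begin{equation}\label{eq:loss}
L'=-2L+2\,\E\ell,\qquad \ell=|X_0|-\min(|X_0|,|Y|)\one\{X_0Y<0\}\ge0 .
\end{equation}
In particular $L$, $\sigma$ and $R$ stay positive. By symmetry, consider $X_0=u\ge0$. If $2u\le M-m$, then $\ell\le u\le(M-m)/2$. If $m=0$, then $\ell\le(u-m)_+$. In the remaining case $Y=-m$, so $\ell=(u-m)_+$. Using Eq.~\eqref{eq:F},
\[
\E\ell\le\E(|X_0|-m)_++\frac D4=\int2Fe^{-kF}dy+\frac D4\le\frac54D .
\]
Thus
\begin{equation}\label{eq:L}
L'\le-2L+\tfrac52D .
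\end{equation}

\emph{Step 2: decrease of $R$.} At the current time let $\varphi(x)=\int_0^{|x|}2ye^{-kF(y)}dy$. As $F$ is nonincreasing, $\varphi$ is convex and $\varphi(x/2)\le\varphi(x)/4$. Applying Eq.~\eqref{eq:mf} to $\one\{|x|>y\}$ gives
\[
(R^2)'=\frac k2\,\E\,Q\varphi(X_0,Y),
\]
and $Q\varphi\le0$ everywhere.

Let $Z=\max(M,m)$. If $Z>0$, fix a sample point of modulus $Z$. With conditional probability at least $1/2$, $X_0$ is zero or has the opposite sign. In that case $|X_0-Y|=|X_0|+Z$, which forces $|Y|=Z$ and $X_0Y\le0$. Then $|X_0+Y|\le\max(|X_0|,Z)$, and so $Q\varphi\le-\varphi(Z)/2$. Consequently
\[
(R^2)'\le-\frac k8\E\varphi(Z)\le-\frac k8\E\varphi(m)=-\frac k{16}\E|M^2-m^2| .
\]
Jensen's inequality and the triangle inequality give
\[
\E|M^2-m^2|\ge\E|M^2-R^2|\ge R\,\E|M-R|\ge RD/2 .
\]
It follows that
\begin{equation}\label{eq:R}
R'\le-kD/64 .
\end{equation}

\emph{Step 3: the upper bounds.} Take $C_0=160\cdot324$. For $k\le C_0/2$ the upper bounds hold because $L$ and $\sigma$ never increase, so assume $k>C_0/2$.

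We have $|X_0-Y|\ge m$ when $X_0\ge0$, and $|X_0-Y|\ge M$ otherwise. Hence $(\sigma^2)'\le-R^2/2$, and
\begin{equation}\label{eq:s}
\sigma'\le-\frac{R^2}{4\sigma}\le-4R+16\sigma .
\end{equation}
For $y>2R$, Markov's inequality gives $1-e^{-kF}\le1/4$, so $kF\le2(1-e^{-kF})$. Splitting $\sigma^2=\int4yF\,dy$ at $2R$ yields $\sigma^2\le4RL+4R^2/k$. Therefore
\begin{equation}\label{eq:interp}
18\sigma\le36\sqrt{RL}+36R/\sqrt k\le2R+324L .
\end{equation}
Let $\Lambda=L+\frac{160}k(R+\sigma)$. The terms in $D$ from Eqs.~\eqref{eq:L} and \eqref{eq:R} cancel, and Eqs.~\eqref{eq:s} and \eqref{eq:interp} give
\[
\Lambda'\le-2L+\frac{160}k(-2R-2\sigma+324L)\le-\gamma\Lambda .
\]
Since $R^2\le k\sigma^2/2$, we have $\Lambda(0)\le L(0)+160\sigma(0)/\sqrt k\le2\sigma(0)$. This proves the upper bound in Eq.~\eqref{eq:Lk}. Eqs.~\eqref{eq:s} and \eqref{eq:interp} also give
\[
\sigma'\le-20\sigma+648L\le-20\sigma+1296\,\sigma(0)e^{-\gamma\tau}.
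\]
Integration proves Eq.~\eqref{eq:sk}, because $1296/(20-\gamma)\le72$.

\emph{Step 4: the lower bound.} Put $W=\int Fe^{-kF}dy$. The probability that no offered value lies below $-y$ is $\E(1-F)^K\ge(1-F)e^{-kF}\ge e^{-kF}/2$. Hence $\E\ell\ge W$. Also
\[
(\E M)'=k\int e^{-kF}F'\,dy\ge-k(k+2)W .
\]
By Eq.~\eqref{eq:loss}, the function $\Lambda_1=L+\frac{2\,\E M}{k(k+2)}$ satisfies $\Lambda_1'\ge-2L$. Eq.~\eqref{eq:F} gives $L/2\le\E M\le kL/2$, so
\[
\frac{(k+1)^2}{k(k+2)}L\le\Lambda_1\le\frac54L .
\]
Thus $\Lambda_1'\ge-(2-2/(k+1)^2)\Lambda_1$, which completes the proof.
\end{proof}

\begin{remark}
The sample size needed to come within a given margin of the exponent $2$ depends on neither the degree nor the symmetric law. The constant $C_0=51840$ has not been optimised, so the upper bounds are informative only for large $k$.
\end{remark}

\subsubsection{Attainment of the Bound}

When $p$ is fixed, Lemma~\ref{le:mf} no longer applies, since each update depends on a growing number of nodes. On expanders a different argument gives the exact curve.

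\begin{theorem}\label{th:exact}
Consider SGG on strong expanders with $p\Delta\to\infty$. Suppose that the empirical law of $x(0)$ converges, together with its second moment, to a symmetric law $\mu_0$ with a bounded density and with $\int e^{\theta|x|}d\mu_0<\infty$ for all $\theta$. Then, for every fixed $\tau\ge0$, in probability,
\[
e_1(\lfloor\tau N\rfloor)\to e^{-2\tau},\qquad e_2(\lfloor\tau N\rfloor)\le\sqrt5\,e^{-2\tau}+o(1).
\]
\end{theorem}

\begin{proof}
Fix a horizon $\tau_*\ge1$.

\emph{Step 1: subsequential limits.} Let $\mu^N_\tau$ be the empirical law of $x(\lfloor\tau N\rfloor)$. Let $\Gamma^N$ give mass $1/N$ to $(l/N,u,v)$ for each $l<\tau_*N$, where $u$ and $v$ are the values of the waking node and its partner before the update. One iteration changes the mass of any set by at most $2/N$. Moreover $\E u^2\le\|x(0)\|_2^2/N$ and $\sum_l(u-v)^2\le2\|x(0)\|_2^2$. The pair $(\mu^N,\Gamma^N)$ is therefore tight. The convex sums $\sum_i(x_i^2-b)_+$ never increase, so the first two absolute moments of $\mu_\tau^N$ pass to the limit. It suffices to prove the claims almost surely for each subsequential limit $(\mu,\Gamma)$.

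In such a limit $\mu_\tau$ has mean zero, $|\mu_\tau(B)-\mu_{\tau'}(B)|\le2|\tau-\tau'|$ for Borel sets $B$, and
\begin{equation}\label{eq:weak}
\int f\,d\mu_\tau-\int f\,d\mu_0=\int_{[0,\tau]\times\mathbb R^2}Qf(u,v)\,d\Gamma .
\end{equation}
This identity holds first for bounded continuous $f$, and then for measurable $f$ of linear growth. Wake-ups are uniform, so the martingale law of large numbers shows that the $(\tau,u)$-marginal of $\Gamma$ is $d\tau\,\mu_\tau(du)$.

\emph{Step 2: the partner is an endpoint of the support.} For every node set $A$, the eigenvalue assumption gives
\[
\sum_s\big(|\mathcal N_s\cap A|-\Delta|A|/N\big)^2\le o(\Delta^2)\,|A| .
\]
If $|A|\ge\delta N$, all but $o(N)$ nodes thus have at least $\delta\Delta/2$ neighbours in $A$. The offered set then misses $A$ with probability $o(1)$, uniformly in $A$.

Fix an open interval $I$. Among the iterations at which at least $\delta N$ values lie in $I$, all but $o(N)$ in expectation satisfy $|u-v|\ge\operatorname{dist}(u,I)$. Let $\delta$, the endpoints of $I$ and the endpoints of a time window range over the rationals. It follows that, $\Gamma$-almost everywhere,
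\begin{equation}\label{eq:far}
|u-v|\ge|u-y|\quad\text{for all }y\in\operatorname{supp}\mu_\tau .
\end{equation}

Now write $M(\tau)$ and $-m(\tau)$ for the upper and lower endpoints of the support. If $M(\tau_0)<y$, apply Eq.~\eqref{eq:weak} to $f(x)=(x-y)_+$. Its integral is zero at $\tau_0$ and cannot increase. Hence $M$ is nonincreasing, and $Qf=0$ almost everywhere after $\tau_0$. But
\begin{equation}\label{eq:hinge}
Qf(u,v)=-\min(y-u,v-y)<0\qquad\text{if }u<y<v .
\end{equation}
Taking rational $\tau_0$ and $y$ shows that $v\le M(\tau)$ almost everywhere. The same argument applies to $m$. By Eq.~\eqref{eq:far}, both endpoints are finite for $\tau>0$, and $v\in\{M,-m\}$. With $c=(M-m)/2$, we have $v=M$ if $u<c$ and $v=-m$ if $u>c$.

\emph{Step 3: two estimates.} Let $\omega(\tau,h)$ be the supremum of the $\mu_\tau$-mass of intervals of length $h$. Dropping the negative terms in Eq.~\eqref{eq:weak} gives
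\[
\omega(\tau,h)\le\rho_0h+4\int_0^\tau\omega(\tau',2h)\,d\tau',
\]
where $\rho_0$ bounds the initial density. Iteration yields $\omega(\tau,h)\le\rho_0he^{8\tau}$. Thus every $\mu_\tau$ has a density bounded by $\rho=\rho_0e^{8\tau_*}$.

In this proof put $R=\max(M,m)$ and $D=|M-m|\le R$. For $\tau\le1/8$, each open half-line has mass at least $1/4$. All values on the side opposite to an endpoint of modulus $R$ select that endpoint. By Eq.~\eqref{eq:hinge}, $\int(|x|-y/2)_+d\mu_\tau$ then decreases at rate at least $y/8$ while $R>y$. The time spent in $[0,1/8]$ with $R>y$ is at most $\frac8y\int(|x|-y/2)_+d\mu_0$, which decays faster than every exponential in $y$. As $R$ is nonincreasing,
\begin{equation}\label{eq:int}
\int_0^{\tau_*}e^{\theta R}\,d\tau<\infty\qquad\text{for all }\theta>0 .
\end{equation}

\emph{Step 4: symmetry is preserved.} Let $F(y)=\mu_\tau((y,\infty))$, $G(y)=\mu_\tau((-\infty,-y))$ and $\kappa(\tau)=\sup_y|F-G|$. The function $F-G$ is even and continuous, so the supremum may be taken over $y>0$. For such $y$, Step 2 gives
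\begin{align*}
F'(y)&=-F(y)-(1-F(c))\one\{y<M\}+B(y),\\
B(y)&=2\big(F(2y-M)-F(c)\big)_++2F\big(\max(c,2y+m)\big).
\end{align*}
The equation for $G$ is obtained by exchanging $F$ with $G$, $M$ with $m$, and $c$ with $-c$.

The two source terms $B$ differ by at most $6(\kappa+\rho D)$. Both vanish for $y\ge3R/4$, because no new value has modulus above $3R/4$. For $y<R-D$, the two removal rates $1-F(c)$ and $1-G(-c)$ differ by at most $\kappa+\rho D$. If $m\le y<M$, then $F(y)>0=G(y)$ and $1-F(c)\ge1-F(0)\ge1/2-\kappa$. The case $M\le y<m$ is the mirror image. Hence
\begin{equation}\label{eq:pt}
\begin{split}
|F-G|'(y)\le{}&7\kappa\one\{y<R\}+\rho D\one\{y<R-D\}\\
&+6\rho D\one\{y<3R/4\}-\tfrac12\one\{R-D\le y<R\}.
\end{split}
\end{equation}

Take $\theta=100\rho$ and $\Omega=e^{\theta R}-e^{\theta(R-D)}$. Then
\[
\Omega\ge\theta De^{\theta(R-D)}\ge\theta D,\qquad
\Omega\ge e^{\theta R}-e^{\theta(R-D/4)}\ge\tfrac14\theta De^{3\theta R/4}.
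\]
So the integral of the right-hand side of Eq.~\eqref{eq:pt} against $\theta e^{\theta y}dy$ is at most
\[
7\kappa e^{\theta R}+\frac{25\rho}\theta\Omega-\frac\Omega2\le7\kappa e^{\theta R}-25\rho D .
\]
Integrate in time, as Eq.~\eqref{eq:int} permits. Since $|F-G|$ is nonnegative and initially zero,
\begin{equation}\label{eq:D}
25\rho\int_0^\tau D\le7\int_0^\tau\kappa e^{\theta R}.
\end{equation}
Eq.~\eqref{eq:pt} also gives $\kappa(\tau)\le7\int_0^\tau(\kappa+\rho D)$. With Eq.~\eqref{eq:D}, this yields $\kappa(\tau)\le9\int_0^\tau\kappa e^{\theta R}$. Gronwall's inequality and Eq.~\eqref{eq:int} force $\kappa\equiv0$. Hence $M=m=R$.

\emph{Step 5: the errors.} Almost every $u$ is now paired with the endpoint of opposite sign, whose modulus is $R\ge|u|$. Let $L=\int|x|\,d\mu_\tau$ and $\sigma^2=\int x^2d\mu_\tau$. For $\tau>0$ the support is bounded, and Eq.~\eqref{eq:Q} gives
\[
L'=-2L,\qquad(\sigma^2)'=-\tfrac12(\sigma^2+2RL+R^2).
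\]
The first identity is the claim for $e_1$. Since $\sigma^2\le RL$, the ratio $w=\sigma^2/L^2$ satisfies $w'\le w(5-w)/2$. Also $\sigma(\tau)\le\sigma(0)$ and $w(0)\ge1$. Thus $w(\tau)\le\max(w(0),5)\le5w(0)$, which is the claim for $e_2$.
\end{proof}

\begin{remark}
Theorem~\ref{th:exact} allows the initial values to be placed on the nodes in any order. Its conclusion is beyond a worst-case one-step analysis of the squared error. For even N and balanced $\pm1$ data, an update removes at most a fraction $2/N$ of that error. Such an analysis can therefore certify only the exponent $1$ for $e_2$, half the true value here.
\end{remark}

\subsection{Convergence Rate Comparison}

\begin{theorem}\label{th:cmp}
Consider symmetric i.i.d.\ data on locally regular networks. Let $\eta=L(0)/\sigma(0)$ and fix $\epsilon\in(0,1)$. The following statements hold up to terms that tend to zero in probability.
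\begin{enumerate}
\item Randomised gossip has $T(\epsilon)/N=2\ln(1/\epsilon)$.
\item Every selection rule has $T(\epsilon)/N\ge\frac12\ln(\eta/\epsilon)$.
\item SGG with $p\Delta\to k\in[2,\infty)$ has
\[
\frac{\ln(4\eta/(5\epsilon))}{2-2/(k+1)^2}\le\frac{T(\epsilon)}N\le\frac{\ln(72/\epsilon)}{2-C_0/k},
\]
where the upper bound requires $k>C_0/2$.
\item If the networks are strong expanders and $\mu_0$ has a bounded density and all exponential moments, then SGG with $p\Delta\to\infty$ has $T(\epsilon)/N\le\frac12\ln(\sqrt5/\epsilon)$.
\end{enumerate}
As $N\to\infty$ and then $\epsilon\to0$, the gain over randomised gossip is therefore at most $4$ for every rule, between $4-2C_0/k$ and $4-4/(k+1)^2$ in case 3, and exactly $4$ in case 4.
\end{theorem}

\begin{proof}
For $k=0$, Lemma~\ref{le:mf} has $Y=X_1$. Then $(\sigma^2)'=-\sigma^2$, which gives statement 1. Next,
\[
e_2(l)\ge e_1(l)\,\frac{\|x(0)\|_1}{\sqrt N\,\|x(0)\|_2},
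\]
and the last factor tends to $\eta$. The right-hand side of Eq.~\eqref{eq:prob} tends to zero, so statement 2 follows from the monotonicity of $e_2$. Statement 3 follows from Lemma~\ref{le:mf} and Theorem~\ref{th:k}. Statement 4 follows from Theorem~\ref{th:exact} and the law of large numbers.
\end{proof}

\begin{remark}
The factor $4$ refers to independent data. On slowly varying data randomised gossip can be slower than in statement 1. Theorem~\ref{th:limit} still holds there, but it does not cap the ratio at $4$.
\end{remark}

\section{Illustrative Examples}
\label{sec:ex}

\subsection{Random Geometric Networks}

One experiment in \cite{sgg} uses independent standard normal data on uniform points of the unit square, joined within distance $r=\sqrt{2\ln N/N}$. Put $\Delta=\pi Nr^2$. A random node is farther than $(j+1)r$ from the boundary with probability tending to one. By the Chernoff bound, the expected number of nodes within distance $jr$ of such a node whose degree is outside $(1\pm\delta)\Delta$ is $O(\Delta e^{-c_\delta\Delta})=o(1)$. These networks are thus locally regular in probability, and statements 1--3 of Theorem~\ref{th:cmp} apply with $\eta=\sqrt{2/\pi}$.

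The largest of $k$ normal values is about $\sqrt{2\ln k}$. The first SGG step therefore reduces the squared error about $\ln k$ times as much as a randomised step. This gain is unbounded, whereas the sustained gain is at most $4$. The choice $p=k/\Delta$ already secures $4-O(1/k)$, and a fixed $p$ cannot improve on it by more than $O(1/k)$.

\subsection{Complete Networks}

Complete networks are strong expanders. With normal data, every $p$ with $pN\to\infty$ gives the limiting $\ell_1$ curve $e^{-2\tau}$. For each fixed $\epsilon$, no selection rule saves more than
\[
\Big(\tfrac14\ln\tfrac{5\pi}2+o(1)\Big)N<0.52N
\]
iterations over SGG.

For arbitrary data, greedy gossip on the complete network satisfies
\[
(1-2/N)^l\le\E\,e_1(l)\le(1-1/N)^l .
\]
To see the upper bound, suppose that an entry of largest modulus is positive. Every negative node $s$ then selects such an entry and removes $2|x_s|$, and the negative entries carry half of $\|x\|_1$.

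\section{Conclusions}
\label{sec:con}

With uniform wake-ups, no choice of partner gives pairwise averaging an $\ell_1$ decay exponent above $2$. For symmetric i.i.d.\ data on locally regular networks, SGG comes within $O(1/k)$ of this exponent. On strong expanders, for symmetric data with bounded density and light tails, it attains the exponent once the sample size diverges. The matching upper bounds take $N\to\infty$ at fixed accuracy. We have not proved attainment for asymmetric data, or for fixed $p$ on random geometric networks. The exact order of the finite-sample shortfall, between $k^{-2}$ and $k^{-1}$, also remains open.

\end{document}
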